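\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Dlin}{\Delta_{\mathrm{lin}}}
\newcommand{\Dquad}{\Delta_{\mathrm{quad}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Bias and Variance Expansions for\\
Mean--Variance Bayesian Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bias and variance expansions
stated by Shen and Huan for their nested Monte Carlo estimators of the
mean--variance design objective and its components. Every summand in these
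estimators is a polynomial of degree at most two in the same three
variables. A single expansion for polynomials, obtained from two pointwise
inequalities and H\"older's inequality, therefore replaces the separate
conditional delta-method calculations. The proof needs only fourth moments
and allows the sample sizes to grow at unrelated rates. It also restores a
covariance term that is missing from the original variance formula for the
objective; an example shows that the formula is false without it.
\end{abstract}

\textit{Keywords:} nested Monte Carlo, information gain, utility variance,
asymptotic bias

\vspace{1em}
\textit{MSC codes:} 62K05, 62F15, 65C05

\section{Introduction}

The value of an experiment is known only after its data have been collected.
Bayesian optimal experimental design (OED; see \cite{HJM} for a survey)
usually ranks designs by the average of this value, most often the expected
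information gain \cite{Lindley}. To favor designs whose outcomes are also
dependable, Shen and Huan \cite{SH} subtract a multiple of the variance of
the information gain. They estimate the resulting objective by nested Monte
Carlo (MC), with $N$ outer samples and inner samples of sizes $M_1$ and $M_2$.
Their main theoretical result expands the bias of each estimator in $1/N$,
$1/M_1$, $1/M_2$, and its variance in $1/N$, $1/(NM_1)$, $1/(NM_2)$.

The derivation in \cite{SH} starts from known expansions for the expected
information gain \cite{Ryan,Beck,Rainforth}. It then applies a delta-method
lemma five times and the law of total variance three times. The inner
remainders are obtained at a fixed observation and averaged without a
dominating bound, and the covariances between components are not computed.
These issues need attention in a complete proof, as Section~\ref{sec:cases}
illustrates.

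Rigorous expansions are available for the individual nonlinearities. Domke
and Sheldon \cite{DS} treat the logarithm of a sample mean. Ratios of sample
means are treated by Deligiannidis et al.\ \cite{DJKW} and, through Laplace
transforms, by Daudel and Roueff \cite{DR}. In the present setting these
results apply to one observation at a time, so the outer average and the
products of logarithms with ratios would require further arguments. General
weak error expansions for nested MC are developed in \cite{GLP}. More
recently, Meyer et al.\ \cite{MDH} gave one-sided bias and variance bounds
for a different risk-aware criterion. We know of no other derivation of the
expansions in \cite{SH}.

This paper proves all of the expansions together. We take the estimated
logarithm and the estimated ratio as the basic variables, so that every
summand is a polynomial. The error in linearizing these two variables is a
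small multiple of their own estimation error, and so consistency alone
controls the remainder. No limit is taken at a fixed observation, and the
event that a denominator is small needs no separate treatment. The
contributions are:
\begin{itemize}
\item One proof for all of the estimators, including that of the expected
information gain, under an explicit fourth-moment condition.
\item A correction to the variance formula for the mean--variance objective.
\item Two supplements under higher moments: the coefficients of $1/(NM_1)$
and $1/(NM_2)$, and the $O(1/N)$ rates under sample reuse that \cite{SH}
states without proof.
\end{itemize}

The elementary tools are not new. Our two inequalities for the logarithm
appear in Ch\'erief-Abdellatif et al.\ \cite{CDDM}, where they are also
combined with H\"older's inequality. Bounding the error of a ratio by means of
the ratio itself is a classical device; see Doukhan and Lang \cite{DL}. The
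monotonicity of convex functionals of sample means goes back to Marshall and
Proschan \cite{MP} and is used for inverse moments in \cite{DS}. What we add
is the reduction to polynomials, which lets these tools settle the whole
nested problem. All three are reproved below.

Section~\ref{sec:formulation} recalls the design criterion.
Section~\ref{sec:method} defines the estimators and states the results.
Section~\ref{sec:cases} works through three models, and
Section~\ref{sec:conclusions} concludes. The proofs are in
Appendix~\ref{app}.

\section{Problem formulation}
\label{sec:formulation}

\subsection{Information gain}

The design is fixed and omitted from the notation. Let $\Theta$ have prior
density $p(\theta)$, and let $Y$ have likelihood $p(y|\theta)$ and marginal
density $p(y)$. Set
\[
X=\log p(Y|\Theta),\qquad \ell=\log p(Y),\qquad m=\E[X\mid Y],\qquad
Z=(X,\ell,m).
\]
By Bayes' rule, the Kullback--Leibler information gain of the observation
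$Y$ equals $m-\ell\ge0$.

\subsection{Mean--variance design criterion}

Define two polynomials on $\mathbb{R}^3$,
\[
g(z)=z_1-z_2,\qquad s(z)=z_2^2-2z_1z_2+z_3^2 .
\]
Conditioning on $Y$ shows that the first two moments of the information gain
are $U=\E g(Z)$ and $S=\E s(Z)$. (In \cite{SH}, $S$ is written $M_2(\xi)$.)
The utility variance and the objective are
\[
V=S-U^2,\qquad J_\lambda=U-\lambda V,\qquad \lambda\in\mathbb{R}.
\]

\section{Numerical method}
\label{sec:method}

\subsection{Monte Carlo estimation of the objective}

Let $\Theta'$, $\Theta'_j$, $\Theta''_k$ be prior draws, independent of each
other and of $(\Theta,Y)$. With $0\log0=0$, put
\[
w(\theta)=\frac{p(Y|\theta)}{p(Y)},\quad
q(\theta)=w(\theta)\log p(Y|\theta),\quad
\bar w=\frac1{M_1}\sum_{j=1}^{M_1}w(\Theta'_j),\quad
\bar q=\frac1{M_2}\sum_{k=1}^{M_2}q(\Theta''_k).
\]
Given $Y$, the variables $w(\Theta')$ and $q(\Theta')$ have means $1$ and
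$m$. Denote their conditional variances by $\sigma^2$ and $\tau^2$. The inner
loops of \cite{SH} compute
\[
\widehat\ell=\ell+\log\bar w,\qquad \widehat m=\bar q/\bar w,\qquad
\widehat Z=(X,\widehat\ell,\widehat m),
\]
where the unknown $p(Y)$ cancels from both $\widehat\ell$ and $\widehat m$.
The outer loop takes independent copies
$\widehat Z^{(1)},\dots,\widehat Z^{(N)}$ and forms averages
$\langle f\rangle=N^{-1}\sum_i f(\widehat Z^{(i)})$. The estimators are
\[
\widehat U=\langle g\rangle,\qquad \widehat S=\langle s\rangle,\qquad
\widehat V=\widehat S-\widehat U^2,\qquad
\widehat J_\lambda=\widehat U-\lambda\widehat V .
\]
The three monomials of $s$ give the components $\widehat M_{2,a}$,
$\widehat M_{2,b}$, $\widehat M_{2,c}$ of \cite{SH}. Thus every estimator
analyzed there, together with its target, has the form
\begin{equation}\label{eq:T}
\widehat T=\langle f\rangle+\kappa\widehat U^2,\qquad
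T=\E f(Z)+\kappa U^2,
\end{equation}
for a polynomial $f$ of degree at most two and a real number $\kappa$.

\subsection{Bias and variance}

The standing assumption in \cite{SH} is that the relevant moments exist. We
make this precise as follows, with $r=4$ for the main result.
\begin{quote}
$(\mathrm H_r)$\quad The variables $X$, $\ell$, $w(\Theta')$, $q(\Theta')$
belong to $L^r$. For at least one pair $(M_1,M_2)$, we have $\bar w>0$ almost
surely and $\widehat\ell,\widehat m\in L^r$.
\end{quote}
Write $h=1/M_1+1/M_2$ and $A_1=\Var g(Z)$. For a polynomial $P$, with all
derivatives evaluated at $Z$, let
\begin{align*}
\alpha(P)&=\E\Big[\sigma^2\Big(-\tfrac12\partial_2P+m\,\partial_3P
+\tfrac12\partial_2^2P-m\,\partial_2\partial_3P
+\tfrac12m^2\partial_3^2P\Big)\Big],\\
\beta(P)&=\tfrac12\E\big[\tau^2\,\partial_3^2P\big].
\end{align*}

\begin{theorem}\label{thm}
Assume $(\mathrm H_4)$, and let $\widehat T$ and $T$ be as in \eqref{eq:T}.
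Let $\varphi$ be the polynomial $f+2\kappa Ug$, shifted by a constant so that
$\E\varphi(Z)=0$, and let $A=\E[\varphi(Z)^2]$. As $N,M_1,M_2\to\infty$ at
arbitrary relative rates,
\begin{align}
\E\widehat T-T&=\frac{\kappa A_1}{N}+\frac{\alpha(\varphi)}{M_1}
+\frac{\beta(\varphi)}{M_2}+o(h),\label{eq:bias}\\
\Var\widehat T&=\frac AN+o(N^{-1}).\label{eq:var}
\end{align}
If $(\mathrm H_6)$ holds, then moreover
\begin{equation}\label{eq:var2}
\Var\widehat T=\frac AN+\frac B{NM_1}+\frac C{NM_2}+o(h/N)+O(N^{-2}),
\end{equation}
with $B=\alpha(\varphi^2)+4\kappa\,\alpha(g)\,\E[\varphi(Z)g(Z)]$ and
$C=\beta(\varphi^2)$.
\end{theorem}

The variance formulas in \cite{SH} carry a remainder $o(N^{-1})$, which
absorbs their terms in $1/(NM_1)$ and $1/(NM_2)$. They therefore have exactly
the precision of \eqref{eq:var}, and \eqref{eq:var2} is a refinement. If $f$
does not involve $z_3$, then $\widehat T$ does not depend on $M_2$. Taking
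$M_2=M_1$ shows that $h$ may then be replaced by $1/M_1$.

\begin{remark}[The moment condition]
Apart from $w(\Theta')\in L^4$, condition $(\mathrm H_4)$ is necessary for the
variances in \cite{SH} to be finite. Suppose that $\widehat U^2$,
$\widehat M_{2,a}$, $\widehat M_{2,c}$ have finite variance at some sample
sizes. A sum of independent variables is in $L^r$ only if each term is, so
$X-\widehat\ell$, $\widehat\ell$, $\widehat m$ are in $L^4$, and hence so are
$X$ and $m$. The conditional Jensen inequality gives
\[
\E[\widehat\ell\mid Y]\le\ell\le m,\qquad
\|\bar q\|_4\le\|\widehat m\|_4,\qquad
\|q(\Theta')-m\|_4\le M_2\|\bar q-m\|_4,
\]
so $\ell,q(\Theta')\in L^4$. A change in the units of $Y$ adds a nonzero
multiple of $w$ to $q$. Thus $w(\Theta')\in L^4$ is also necessary if the
variances are to be finite in every choice of units.
\end{remark}

\subsection{Mean--variance objective and its components}

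Evaluating $\alpha$ and $\beta$ on $g$ and $s$ gives $\beta(g)=0$ and
\[
E_1=\alpha(g)=\tfrac12\E\sigma^2,\qquad
E_2=\alpha(s)=\E[\sigma^2(1+m-\ell+3m^2)],\qquad
F_2=\beta(s)=\E\tau^2 .
\]
Set also
\[
E_4=E_2-2UE_1,\qquad A_4=\Var[s(Z)-2Ug(Z)],\qquad
K=\Cov\big(g(Z),\,s(Z)-2Ug(Z)\big).
\]
Theorem~\ref{thm} then specializes as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc|ccc|c|c}
 & & & \multicolumn{3}{c|}{Bias coefficient of} & & Equations\\
$\widehat T$ & $f$ & $\kappa$ & $1/N$ & $1/M_1$ & $1/M_2$ & $A$
 & in \cite{SH}\\ \hline
$\widehat U$ & $g$ & $0$ & $0$ & $E_1$ & $0$ & $A_1$ & (15), (16)\\
$\widehat S$ & $s$ & $0$ & $0$ & $E_2$ & $F_2$ & $\Var s(Z)$ & (29), (30)\\
$\widehat U^2$ & $0$ & $1$ & $A_1$ & $2UE_1$ & $0$ & $4U^2A_1$ & (33), (34)\\
$\widehat V$ & $s$ & $-1$ & $-A_1$ & $E_4$ & $F_2$ & $A_4$ & (35), (36)\\
$\widehat J_\lambda$ & $g-\lambda s$ & $\lambda$ & $\lambda A_1$
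 & $E_1-\lambda E_4$ & $-\lambda F_2$ & $A_1-2\lambda K+\lambda^2A_4$
 & (39), (40)
\end{tabular}
\end{center}
This recovers the statements of \cite{SH} with one exception. Equation (40)
there gives $A_1+\lambda^2A_4$ as the leading variance coefficient of
$\widehat J_\lambda$, omitting the covariance of $\widehat U$ and
$\widehat V$. Section~\ref{sec:counter} shows that the term $-2\lambda K$
cannot be dropped.

\subsection{Sample reuse across nested loops}

Following \cite{HM}, the computations in \cite{SH} take $N=M_1=M_2$ and use
the $N$ outer parameter draws as both inner samples. Rates for $\widehat U$
under this scheme are studied in \cite{AL}. The next result covers all of the
estimators and is not needed for Theorem~\ref{thm}.

\begin{proposition}\label{prop}
Suppose that $X,\ell\in L^6$ and $w(\Theta'),q(\Theta')\in L^7$. Under sample
reuse, every estimator of the form \eqref{eq:T} has bias $O(1/N)$ and
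variance $O(1/N)$.
\end{proposition}

\section{Analytical examples}
\label{sec:cases}

\subsection{Case 1: Linear-Gaussian benchmark}

The requirement on $\widehat m$ in $(\mathrm H_4)$ can fail in simple models,
and the expansions fail with it. Take $Y=3\Theta+\mathcal E$ with
$\Theta\sim\mathcal N(0,9)$ and $\mathcal E\sim\mathcal N(0,1)$, which is the
first example of \cite{SH} at its largest design. Here
$|m|\ge\frac12\log2\pi$. With positive probability, independently of $Y$, all
the $\Theta'_j$ with $j\le M_1$ lie in $[-1,1]$. On that event,
$\bar w\le e^{-(|Y|-3)^2/2}/p(Y)$ whenever $|Y|>3$. Since
$\E[\bar q^2\mid Y]\ge m^2$ and $Y\sim\mathcal N(0,82)$, there is $c>0$ with
\[
\E\widehat M_{2,c}=\E\widehat m^2
\ge c\int_{|y|>3}p(y)^3e^{(|y|-3)^2}\,\mathrm dy=\infty .
\]
This holds for all sample sizes. It does not conflict with the experiments in
\cite{SH}, which use sample reuse. (The weights at this design are also too
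heavy-tailed for Proposition~\ref{prop}.)

\subsection{Case 2: Bounded forward model with Gaussian noise}

Let $Y=G(\Theta)+\mathcal E$, with $G$ bounded and $\mathcal E$ a
nondegenerate Gaussian vector. This includes the nonlinear test problem and
the source inversion problems of \cite{SH}. Uniformly in $\theta$,
\[
|\log p(Y|\theta)|\le c(1+|Y|^2),\qquad |\log w(\theta)|\le c(1+|Y|).
\]
Since $Y$ has Gaussian tails, $(\mathrm H_r)$ holds for every $r$, and all of
the results above apply.

\subsection{Case 3: A model with nonzero covariance}
\label{sec:counter}

Let $\Theta$ be uniform on $[0,1)$ and $Y=\Theta+\mathcal E$ modulo $1$, where
$\mathcal E$ is independent of $\Theta$ with density $\frac12+t$ on $[0,1)$.
The likelihood lies between $\frac12$ and $\frac32$, so $(\mathrm H_r)$ holds
for every $r$. The observation is uniform and independent of $\mathcal E$.
Hence $X=\log(\frac12+\mathcal E)$, $\ell=0$, and $m=U>0$. It follows that
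$s(Z)=U^2$ is constant, $A_1=\Var X>0$, and $K=-2UA_1$. Therefore
\[
N\Var\widehat J_\lambda\longrightarrow(1+2\lambda U)^2A_1 .
\]
Equation (40) of \cite{SH} gives $(1+4\lambda^2U^2)A_1$ instead, which differs
for every $\lambda\ne0$.

\section{Conclusions}
\label{sec:conclusions}

The estimators for mean--variance Bayesian OED are built from polynomials in
a single random vector. Consistency of that vector in $L^4$ yields all of
their bias and variance expansions, with explicit constants and with the
covariances included. The argument also gives $O(1/N)$ rates under sample
reuse. Extending those rates to heavy-tailed weights, such as the ones in
Case~1, is a natural next step.

\appendix
\section{Bias and variance derivations}
\label{app}

Throughout, $r\in\{4,6\}$, $|\cdot|$ is the Euclidean norm, and $c$ denotes
constants that do not depend on the sample sizes. In
Sections~\ref{app:consistency}--\ref{app:outer}, $M_1$ and $M_2$ are at least
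as large as the pair in $(\mathrm H_r)$. Put
\[
\delta=\bar w-1,\qquad \varepsilon=\bar q-m,\qquad
\gamma=\varepsilon-m\delta,\qquad \rho=|\delta|+|\varepsilon|,
\]
so that
\begin{equation}\label{eq:Delta}
\Delta:=\widehat Z-Z=\Big(0,\ \log(1+\delta),\ \frac{\gamma}{1+\delta}\Big).
\end{equation}
Note that $\|m\|_r\le\|X\|_r$, so $(\mathrm H_r)$ gives $Z\in L^r$.

\subsection{A consistency lemma}
\label{app:consistency}

\begin{lemma}\label{lem:consistency}
Under $(\mathrm H_r)$, $\|\rho\|_r=O(h^{1/2})$ and $\|\Delta\|_r\to0$ as
$h\to0$.
\end{lemma}

\begin{proof}
Given $Y$, the variable $\delta$ is an average of independent centered terms.
In the expansion of $\E\delta^r$, every product in which some index occurs
exactly once has mean zero. There are $O(M_1^{r/2})$ other products, and by
H\"older's inequality each contributes at most
$M_1^{-r}\E|w(\Theta')-1|^r$. The same count applies to $\varepsilon$, which
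proves the first claim.

By \eqref{eq:Delta}, $\Delta\to0$ in probability, so it remains to show that
$|\Delta|^r$ is uniformly integrable. We have
\[
|\Delta|\le|m|+\Phi(\bar w,\bar q),\qquad
\Phi(x,y)=2x-\log x+|y|/x\quad(x>0).
\]
The function $\Phi$ is positive and convex in each variable separately. Hence
$(\Phi^r-t)_+$ is convex in each variable for every $t>0$. A mean of $M+1$
terms is the average of its $M+1$ leave-one-out means. Jensen's inequality
and exchangeability therefore show that $\E(\Phi(\bar w,\bar q)^r-t)_+$ is
nonincreasing in $M_1$ and in $M_2$. For the pair in $(\mathrm H_r)$ it tends
to zero as $t\to\infty$. It thus does so uniformly over all larger pairs,
which gives uniform integrability.
\end{proof}

\subsection{Expectation of a polynomial in $\widehat Z$}

\begin{lemma}\label{lem:poly}
Under $(\mathrm H_r)$, every polynomial $P$ of degree at most $r-2$ satisfies
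\[
\E P(\widehat Z)=\E P(Z)+\frac{\alpha(P)}{M_1}+\frac{\beta(P)}{M_2}+o(h)
\qquad(h\to0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Bound the linearization error by $\Delta$ itself.}
Let $\Dlin=(0,\delta,\gamma)$ and $\Dquad=-(0,\delta^2/2,\gamma\delta)$.
Consider the identities
\[
\frac1{1+t}=1-\frac t{1+t}=1-t+\frac{t^2}{1+t}.
\]
For the second coordinate of \eqref{eq:Delta}, integrate them from $0$ to
$\delta$ and use $|t|\le|\delta|$ in the numerators. For the third, set
$t=\delta$ and multiply by $\gamma$. For every $\delta>-1$ this gives
\begin{equation}\label{eq:self}
|\Delta-\Dlin|\le|\delta|\,|\Delta|,\qquad
|\Delta-\Dlin-\Dquad|\le\delta^2|\Delta|.
\end{equation}
Let $W=1+|Z|+|\Delta|$, which is bounded in $L^r$ by
Lemma~\ref{lem:consistency}. Since $|\Dlin|\le\rho(1+|m|)$, the first
inequality in \eqref{eq:self} shows that
\begin{equation}\label{eq:size}
|\Dlin|\le\rho W,\qquad |\Delta|\le\rho W .
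\end{equation}

\emph{Step 2: Multiply out the polynomial.}
Define $R$ by
\begin{equation}\label{eq:expand}
P(Z+\Delta)=P(Z)+\nabla P(Z)\cdot(\Dlin+\Dquad)
+\tfrac12\Dlin^\top\nabla^2P(Z)\Dlin+R .
\end{equation}
The terms of $P(Z+\Delta)$ of degree one, two, and at least three in $\Delta$
contribute to $|R|$ at most
\[
cW^{r-3}|\Delta-\Dlin-\Dquad|,\qquad
cW^{r-4}|\Delta-\Dlin|\,|\Delta+\Dlin|,\qquad
cW^{r-5}|\Delta|^3,
\]
respectively, the last being absent when $r=4$. By \eqref{eq:self} and
\eqref{eq:size}, each of these is at most $c\rho^2|\Delta|W^{r-3}$. This is a
product of exactly $r$ factors, so H\"older's inequality and
Lemma~\ref{lem:consistency} give
\[
\E|R|\le c\,\|\rho\|_r^2\,\|\Delta\|_r\,\|W\|_r^{r-3}=o(h).
\]

\emph{Step 3: Take expectations.}
The other terms on the right of \eqref{eq:expand} are sums of products of at
most $r$ factors from $L^r$, so they are integrable. Given $(\Theta,Y)$, the
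variables $\delta$ and $\varepsilon$ are independent and centered, with
variances $\sigma^2/M_1$ and $\tau^2/M_2$. Hence $\Dlin$ has conditional mean
zero, and the conditional means of $\delta^2$, $\gamma\delta$, $\gamma^2$ are
\[
\frac{\sigma^2}{M_1},\qquad -\frac{m\sigma^2}{M_1},\qquad
\frac{m^2\sigma^2}{M_1}+\frac{\tau^2}{M_2}.
\]
Substituting these in \eqref{eq:expand} gives $\alpha(P)/M_1+\beta(P)/M_2$.
\end{proof}

\subsection{Bias and variance of $\widehat T$}
\label{app:outer}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\mu=\E g(\widehat Z)$. Lemma~\ref{lem:poly}, applied to $g$ and $g^2$,
gives
\[
\mu-U=\alpha(g)/M_1+o(h),\qquad \Var g(\widehat Z)=A_1+O(h).
\]
By the definition of $\varphi$, we have the exact identity
\begin{equation}\label{eq:identity}
\widehat T-T=\langle\varphi\rangle+\kappa(\widehat U-U)^2 .
\end{equation}

\emph{Step 1: Bias.} The expectation of \eqref{eq:identity} is
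\[
\E\varphi(\widehat Z)+\kappa(\mu-U)^2+\frac\kappa N\Var g(\widehat Z)
=\E\varphi(\widehat Z)+\frac{\kappa A_1}N+O(h^2+h/N).
\]
Applying Lemma~\ref{lem:poly} to $\varphi$ proves \eqref{eq:bias}.

\emph{Step 2: Variance.} Put $\eta=\widehat U-\mu$ and
$\psi=\varphi+2\kappa(\mu-U)g$. Up to an additive constant,
\eqref{eq:identity} equals $\langle\psi\rangle+\kappa\eta^2$. The outer
samples are independent and $\widehat Z$ is bounded in $L^4$. Expanding the
sums therefore gives, uniformly in $M_1$ and $M_2$,
\[
\E\eta^4=O(N^{-2}),\qquad
\Cov(\langle\psi\rangle,\eta^2)
=N^{-2}\Cov\big(\psi(\widehat Z),(g(\widehat Z)-\mu)^2\big)=O(N^{-2}).
\]
Hence $N\Var\widehat T=\Var\psi(\widehat Z)+O(N^{-1})$. Both $\mu-U$ and
$\E\varphi(\widehat Z)$ are $O(h)$, and $\widehat Z\to Z$ in $L^4$, so
\[
N\Var\widehat T=\E[\varphi(\widehat Z)^2]
+\frac{4\kappa\,\alpha(g)}{M_1}\E[\varphi(Z)g(Z)]+o(h)+O(N^{-1}).
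\]
The first term tends to $A$ by Lemma~\ref{lem:consistency}, which proves
\eqref{eq:var}. Under $(\mathrm H_6)$, Lemma~\ref{lem:poly} applies to
$\varphi^2$ and gives \eqref{eq:var2}.
\end{proof}

\subsection{Bias and variance under sample reuse}

The random index used below is a standard device from particle methods; see
\cite{ADH} and \cite[Section~1.3]{DJKW}.

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Step 1: Moment bounds.} By symmetry, each pair
$(Z^{(i)},\widehat Z^{(i)})$ has the law of $(Z,\widehat Z)$ constructed as
follows. Draw $\Theta_1,\dots,\Theta_N$ independently from the prior and use
them as both inner samples. Choose an independent uniform index $I$, and
generate $Y$ from $\Theta=\Theta_I$. The inner terms with index $I$ satisfy
\[
\E[w(\Theta)^6]=\E[w(\Theta')^7]<\infty,\qquad
\E[q(\Theta)^6]=\E[w(\Theta')q(\Theta')^6]<\infty .
\]
Given $(I,\Theta,Y)$, the other $N-1$ parameters are independent prior draws.
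The count in Lemma~\ref{lem:consistency} thus gives
$\|\rho\|_6=O(N^{-1/2})$.

The law of $(\Theta_1,\dots,\Theta_N,Y)$ has density $\bar w$ with respect to
the product of its marginals. So $\bar w>0$ almost surely and
$\E[1/\bar w]\le1$. Since $|\log x|^6\le c(x+1/x)$, the variable $\log\bar w$
is bounded in $L^6$. Given $(\Theta_1,\dots,\Theta_N,Y)$, the event $I=j$ has
probability $w(\Theta_j)/(N\bar w)$. Hence $\widehat m$ is a conditional
expectation of $X$, and $\|\widehat m\|_6\le\|X\|_6$. Consequently $W$ is
bounded in $L^6$.

\emph{Step 2: Apply the pointwise bounds.} Inequalities \eqref{eq:self} and
\eqref{eq:size} do not use independence. As $\varphi$ has degree at most two,
they give
\[
|g(\widehat Z)-g(Z)|\le c\rho W,\qquad
|\varphi(\widehat Z)-\varphi(Z)|\le c\rho W^2,
\]
\[
|\varphi(\widehat Z)-\varphi(Z)-\nabla\varphi(Z)\cdot\Dlin|\le c\rho^2W^2 .
\]
The last bound and
$\E[\Dlin\mid\Theta,Y]=N^{-1}\big(0,\,w(\Theta)-1,\,q(\Theta)-mw(\Theta)\big)$
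show that $\E\langle\varphi\rangle=O(1/N)$. The exact vectors $Z^{(i)}$ are
still independent, so the first two bounds and Minkowski's inequality give
\[
\|\widehat U-U\|_3=O(N^{-1/2}),\qquad
\|\langle\varphi\rangle\|_2=O(N^{-1/2}).
\]
By \eqref{eq:identity}, the bias is $O(1/N)$. Finally, $\widehat U$ is bounded
in $L^6$, so
\[
\|\widehat T-T\|_2\le\|\langle\varphi\rangle\|_2
+|\kappa|\,\|\widehat U-U\|_3\,\|\widehat U-U\|_6=O(N^{-1/2}),
\]
which bounds the variance.
\end{proof}

\end{document}
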